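# A KARHUNEN–LOÈVE CRITERION FOR $L_p$-NORMS OF GAUSSIAN PROCESSES AND DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Let $Y$ be a Gaussian process in $L_p(\mu)$, $1\le p<\infty$, with arbitrary covariance. The mean is arbitrary if $p>1$, and is bounded by a fixed multiple of the standard deviation if $p=1$. We prove that the Kolmogorov and total variation distances of $\int|Y|^p d\mu$ from normality have the exact order of a Liapounov ratio formed from one weighted Karhunen–Loève expansion. This gives a necessary and sufficient condition for the central limit theorem. The same condition holds for the $L_p$-error of linear density estimators, local or not, if the bias is at most of the order of the standard deviation and single observations are suitably negligible.

*AMS subject classifications.* Primary 60F05, 62G07; secondary 60G15.

*Key words and phrases.* $L_p$-norm, Karhunen–Loève expansion, Berry–Esseen bound, Ehrhard's inequality, orthogonal series estimator.

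## 1. Introduction.

Let $X,X_1,X_2,\dots$ be independent copies of a random vector in $\mathbb R^d$ that has density $f$ with respect to some reference measure. Kernel, orthogonal series and linear wavelet estimators of $f$ all have the form

$$f_n(t)=\frac1n\sum_{1\le i\le n}K_n(t,X_i),\qquad t\in T.\tag{1.1}$$

We ask exactly when

$$I_n(p)=\int_T|f_n(t)-f(t)|^p\,d\mu(t)$$

is asymptotically normal, where $\mu$ is a $\sigma$-finite measure on $T$.

For $p=2$, central limit theorems go back to Bickel and Rosenblatt (1973) and Hall (1984), and the mechanism is well understood. The Karhunen–Loève expansion turns the Gaussian counterpart of $I_n(2)$ into a sum of independent variables. This sum is asymptotically normal precisely when the largest eigenvalue is negligible. Viitasaari (2015) and Xu, Zhang and Wu (2014) give results of this kind for general covariances.

Horváth (1991) observed that this argument is tied to $p=2$. For other $p$ he Poissonized the sample and cut the integral into independent blocks. His proof, like those of Csörgő and Horváth (1988), Beirlant and Mason (1995) and Giné, Mason and Zaitsev (2003), uses the fact that an observation affects the estimator only nearby. This fails for trigonometric series and spherical harmonics, for example. For Gaussian processes, sufficient conditions are known under stationarity of the process or its increments [Breuer and Major (1983), Marcus and Rosen (2008), Maini and Nourdin (2024)]. We know of no necessary and sufficient condition for general covariances when $p\ne2$.

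We show that the Karhunen–Loève expansion decides the question for every $p$, provided that it is taken with the right weight. We begin with a Gaussian process

$$Y(t)=m(t)+s(t)\langle e(t),G\rangle,\qquad t\in T.\tag{1.2}$$

Here $G=(G_1,G_2,\dots)$ has independent standard normal coordinates, $m$ and $s$ are measurable, and $e$ is a measurable map into the unit sphere of $\ell_2$. Put

$$I=\int_T|Y(t)|^p\,d\mu(t),\qquad \sigma^2=\operatorname{Var}I .$$

We use two conditions:

(C1) $s>0$ and $0<\int_T(|m|+s)^p\,d\mu<\infty$;

(C2) $|m(t)|\le Ms(t)$ for all $t\in T$.

Let $N$ be a standard normal variable, independent of everything else, with distribution function $\Phi$. Define

$$\Psi(x)=E|x+N|^p,\qquad a(t)=m(t)/s(t),\qquad w(t)=s^{p-2}(t)\,\Psi''(a(t)).$$

The weight $w$ is positive, and under (C1) the process $Y-m$ has paths in $L_2(w\,d\mu)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its Karhunen–Loève eigenvalues in this space. After a change of basis, $G_1,G_2,\dots$ are the corresponding Karhunen–Loève variables. Let $b_i=\operatorname{Cov}(I,G_i)$, which is zero if $m=0$, and let

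$$V_2=\sum_i(b_i^2+\lambda_i^2),\qquad V_3=\sum_i\lambda_i(b_i^2+\lambda_i^2),\qquad L=V_3/V_2^{3/2}.$$

For a random variable $F$, we write $d_K(F)$ and $d_{TV}(F)$ for the Kolmogorov and total variation distances between $(F-EF)/(\operatorname{Var}F)^{1/2}$ and $N$.

**THEOREM 1.** *Let $1\le p<\infty$. Assume (C1), and if $p=1$ assume also (C2). Then $V_2/2\le\sigma^2\le CV_2$ and*

$$cL\le d_K(I)\le d_{TV}(I)\le CL,\tag{1.3}$$

*where $c,C>0$ depend only on $p$, and on $M$ if $p=1$. In particular, along any sequence of such processes with $p$ and $M$ fixed,*

$$(I-EI)/\sigma\to_{\mathscr D}N\quad\text{if and only if}\quad\lambda_1/\sigma\to0 .$$

If $Y$ is centered and has constant variance, then $L$ does not depend on $p$. All its $L_p$-functionals are therefore equally far from normality, up to constants depending on $p$. For example, if $Y_1,\dots,Y_n$ are standard normal with any correlation matrix $R$, the exact rate for $\sum|Y_j|^p$ is $\operatorname{tr}R^3/(\operatorname{tr}R^2)^{3/2}$. Matching upper and lower bounds were known within a fixed Wiener chaos [Nourdin and Peccati (2015)] and for quadratic variations [Neufcourt and Viens (2016)]. For nonsmooth functions of stationary sequences, Nourdin, Nualart and Peccati (2021) give upper bounds.

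Condition (C2) cannot be dropped when $p=1$. Let $Y$ have the $2n$ coordinates $x\pm G_j$, where $nP\{|N|>x\}=1$. Then $\lambda_1/\sigma=O(x^2/n)\to0$, while $P\{I=2nx\}\to1/e$.

When the criterion fails, the leading Karhunen–Loève variables carry all of the non-normality, as they do for $p=2$.

**THEOREM 2.** *Under the conditions of Theorem 1, put $\bar I=(I-EI)/\sigma$ and $\bar I_k=E(\bar I\mid G_1,\dots,G_k)$. The Lévy distance between the laws of*

$$\bar I\quad\text{and}\quad \bar I_k+(1-E\bar I_k^2)^{1/2}N$$

*is at most $\varepsilon_k$, for a sequence $\varepsilon_k\to0$ that depends only on $p$, and on $M$ if $p=1$.*

We return to (1.1), with $K_n$ jointly measurable. Let $Y$ be the Gaussian process with the mean and covariance of $f_n-f$, so that $m=Ef_n-f$ and $s^2=\operatorname{Var}f_n$. Write $\sigma_n$ and $\lambda_1(n)$ for its $\sigma$ and $\lambda_1$. Let $q=\min(p,2)$,

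$$y(t)=\frac{K_n(t,X)-EK_n(t,X)}{n\,s(t)},\qquad \tau_n=\int_Ts^p\,d\mu,\qquad r_n=\frac{\lambda_1(n)\tau_n}{\sigma_n^2}.$$

The next two conditions, in which $\beta_n$ and $\gamma_n$ are constants, make a single observation negligible:

(C3) $\sup_t|y(t)|\le\beta_n$ and $\int_T|y|^qs^p\,d\mu\le\gamma_n$ almost surely;

(C4) $r_n^4(\beta_n+\delta_n)\to0$, where $\delta_n=\gamma_n\tau_n/\sigma_n^2$.

**THEOREM 3.** *Let $1\le p<\infty$, and assume (C1)–(C4) with $M$ independent of $n$. Then the Lévy distance between the laws of $(I_n(p)-EI_n(p))/\sigma_n$ and $(I-EI)/\sigma_n$ tends to $0$. Hence*

$$\frac{I_n(p)-EI_n(p)}{\sigma_n}\to_{\mathscr D}N\tag{1.4}$$

*if and only if $\lambda_1(n)/\sigma_n\to0$. If this condition fails, no other centering and scaling make $I_n(p)$ converge in law to $N$.*

The exact rate (1.3) is asserted only for the Gaussian process, and we do not claim that the exponent in (C4) is best possible. In the first two parts of the following corollary $r_n$ is bounded, so the exponent plays no role.

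**COROLLARY.** *Let $1\le p<\infty$.*

(i) *Let $\mu$ be a probability measure on $T$, and let $X$ have a $\mu$-density $f$ that is bounded above and away from zero. Let $K_n$ be the kernel of the orthogonal projection onto a subspace of $L_2(\mu)$ of dimension $D=D(n)$, with $K_n(t,t)/D$ uniformly bounded above and away from zero. Assume that $D\to\infty$, $D/n\to0$ and $\sup_T|Ef_n-f|=O((D/n)^{1/2})$. If $p<2$, assume also that*

$$D(nD)^{-p/2}\sup_x\int_T|K_n(t,x)|^p\,d\mu(t)\to0.\tag{1.5}$$

*Then (1.4) holds.*

(ii) *Let $\mu$ be Lebesgue measure on a bounded rectangle $T$. Let $f$ be a bounded Lebesgue density that is bounded away from zero on a neighborhood of the closure of $T$. Let $K_n(t,x)=h^{-d}K((t-x)/h)$, where $K$ is bounded, $0<\int|K|^q<\infty$, and $K$ has a bounded Fourier transform. If $h\to0$, $nh^d\to\infty$ and $\sup_T|Ef_n-f|=O((nh^d)^{-1/2})$, then (1.4) holds.*

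(iii) *Let $\mu$ be Lebesgue measure on $T=[0,1]^d$, let $f=1$, and for a fixed $\alpha\ge0$ let*

$$K_n(t,x)=1+\sum_{j\in\mathbb Z^d,\ 0<|j|\le J}|j|^{-\alpha}\cos(2\pi\langle j,t-x\rangle).$$

*If $J\to\infty$ and $J^{11d}/n\to0$, then (1.4) holds if and only if $\alpha\le d/4$.*

Part (i) applies to trigonometric series with arbitrary symmetric frequency sets and to spherical harmonics up to a given degree. By Hölder's inequality, (1.5) always holds if $D=o(n^{p/2})$. For Fourier sums over cubes, the usual bounds on the Dirichlet kernel show that (1.5) is automatic when $p>1$, and follows from $D(\log D)^{2d}=o(n)$ when $p=1$. Part (ii) includes the sinc kernel when $p>1$.

Lemma 1(i) of Horváth (1991) gives $|EI_n(p)-EI|\le C\beta_n\tau_n$. So one may center at the explicit Gaussian mean if $\beta_n\tau_n/\sigma_n\to0$. In (ii) this holds if $nh^{2d}\to\infty$, which for $d=2$ is his lower bound on the bandwidth.

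In the proof of Theorem 1, convexity takes the place of independence. The following general fact is the starting point.

**THEOREM 4.** *Let $F$ be a nonconstant convex function of a standard normal vector $G$ in $\mathbb R^k$, with $E|F|^3<\infty$. Let $A=E[F\,(G\otimes G-\mathrm{Id})]$ be its expected Hessian. Then, with an absolute constant $C$,*

$$d_{TV}(F)\le C\,\frac{E(F-EF)^3}{(\operatorname{Var}F)^{3/2}}\qquad\text{and}\qquad E(F-EF)^3\ge\tfrac14\operatorname{tr}A^3 .$$

It is known from Ehrhard's (1983) inequality that such an $F$ is distributed as an increasing convex function of $N$. Paouris and Valettas (2018) used this structure for small deviations. Nonnegativity of the third cumulant is also known; it follows from van Zwet (1964) or from W.-K. Chen (2023). We need the two quantitative statements above.

## 2. Proofs.

Constants $c,C>0$ may change at each occurrence. We write $\|\cdot\|_r$ for the norm of $L_r(P)$ and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. A function is called *smooth* if it is infinitely differentiable and all its derivatives have polynomial growth.

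The plan is as follows. Lemmas 1–3 concern general convex functions of a Gaussian vector. Lemmas 4–6 prove Theorems 1 and 2 for finite sums, with constants that allow a passage to the limit. Lemmas 7 and 8 compare the estimator with its Gaussian counterpart. In Lemmas 1–6, $F$ is a function of a finite-dimensional standard normal vector $G$.

**LEMMA 1.** *Let $F$ be convex, with $EF=0$, $EF^2=1$ and $E|F|^3<\infty$, and put $\kappa=EF^3$. There is an absolute constant $C$ such that*

$$d_{TV}(F)\le C\kappa\tag{2.1}$$

*and, for every $R\ge1$,*

$$d_{TV}(F)\le CR^2d_K(F)+6\kappa/R.\tag{2.2}$$

PROOF. Ehrhard's inequality states that $\Phi^{-1}(P\{G\in B\})$ is concave under Minkowski combinations of convex sets $B$. Applied to the sets $\{F\le x\}$, it shows that the $\Phi(z)$-quantile $g(z)$ of $F$ is convex in $z$. We may therefore take $F=g(N)$ with $g$ convex and nondecreasing. Put

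$$Q(z)=E[F;N>z],\qquad \Gamma(z)=g'(z)Q(z)/\Phi'(z).$$

The Mehler form of the solution of Stein's equation is

$$Q(z)/\Phi'(z)=\int_0^1Eg'\big(tz+(1-t^2)^{1/2}N\big)\,dt .$$

It holds for Lipschitz $g$, and in general by truncation of $g'$ and monotone convergence. Hence $\Gamma$ is nonnegative and *nondecreasing*.

If $h$ is continuous and piecewise $C^1$, with $h'$ of at most linear growth, integration by parts gives

$$E[Fh(F)]=\int Q\,(h\circ g)'\,dz=E[\Gamma(N)h'(F)].\tag{2.3}$$

The choices $h(x)=x$ and $h(x)=x^2$ give $E\Gamma(N)=1$ and $\kappa=2E[\Gamma(N)F]$. Consequently

$$\Gamma(N)-1=\int\big(1\{N>z\}-P\{N>z\}\big)\,d\Gamma(z),\qquad \kappa=2\int Q\,d\Gamma .$$

Let $B_z=\{N>z\}$ if $g(z)\ge0$, and $B_z=\{N\le z\}$ otherwise. Then $E[|F|;B_z]=Q(z)$. Since $F_+$ and $F_-$ are monotone in $N$ and both have mean $E|F|/2$, we also have $Q(z)\ge P(B_z)E|F|/2$. The first integrand in the last display is at most $1_{B_z}+P(B_z)$ in absolute value. Therefore

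$$\Delta:=E|\Gamma(N)-1|\le\frac{2\kappa}{E|F|},\qquad E\big[|\Gamma(N)-1|\,|F|\big]\le\frac{3\kappa}2.\tag{2.4}$$

By (2.3) and Stein's bound [Nourdin and Peccati (2012), Theorem 3.3.1], $d_{TV}(F)\le2\Delta$.

To prove (2.1) we may assume $\kappa\le1$. Monotonicity and $EF^2=1$ bound $|g(0)|$ and $|g(1)|$, so convexity gives $g_-(z)\le C(1+|z|)$. Thus $E|F|^3=\kappa+2EF_-^3\le C$ and $E|F|\ge1/E|F|^3\ge c$. Now (2.1) follows from (2.4).

To prove (2.2) we may assume $\Delta>0$. Then $z_0=\inf\{z:\Gamma(z)>1\}$ is finite. With $x_0=g(z_0)$, we have $g(z)>x_0$ exactly when $z>z_0$. Choose a piecewise linear $h$ as follows. On $[-R,R]$ let $h(0)=0$, with $h'(x)=1$ for $x>x_0$ and $h'(x)=-1$ for $x\le x_0$. Let $h$ be linear on $[R,2R]$ and on $[-2R,-R]$, and zero for $|x|\ge2R$. Then $|h'|\le1$, and (2.4) yields

$$E[(\Gamma(N)-1)h'(F)]\ge\Delta-2E\big[|\Gamma(N)-1|;|F|>R\big]\ge\Delta-3\kappa/R .$$

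By (2.3), the left side is $E\chi(F)$, where $\chi(x)=xh(x)-h'(x)$. We have $E\chi(N)=0$, and $\chi$ has total variation at most $CR^2$. So $E\chi(F)\le CR^2d_K(F)$, which proves (2.2). □

Now write $G=W_1$, where $W$ is a standard Brownian motion with filtration $\mathscr F_t$. For smooth $F$ put

$$F_t=E(F\mid\mathscr F_t),\qquad u_t=E(\nabla F\mid\mathscr F_t),\qquad H_t=E(\nabla^2F\mid\mathscr F_t),\qquad A=E\nabla^2F .$$

Thus $F_t$ is a smooth function of $W_t$ with gradient $u_t$ and Hessian $H_t$. Let $v(t)=E(F_t-F_0)^2$. For a smooth function $\psi$ on the line, let $\psi_t(x)=E\psi\big(x+(v(1)-v(t))^{1/2}N\big)$.

**LEMMA 2.** *If $F$ and $\psi$ are smooth, $EF=0$ and $EF^2=1$, then*

$$E\psi(F)-E\psi(N)=\int_0^1\!\!\int_0^tE\big\langle E(\psi_t'''(F_t)u_t\mid\mathscr F_r),\,H_tu_t\big\rangle\,dr\,dt.\tag{2.5}$$

PROOF. We have $dF_t=\langle u_t,dW_t\rangle$ and $v'(t)=E|u_t|^2$. Itô's formula gives

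$$\frac d{dt}E\psi_t(F_t)=\tfrac12\operatorname{Cov}\big(\psi_t''(F_t),|u_t|^2\big).\tag{2.6}$$

For smooth functions $\chi_1,\chi_2$ of $W_t$, the martingale representation gives

$$\operatorname{Cov}(\chi_1,\chi_2)=\int_0^tE\langle E(\nabla\chi_1\mid\mathscr F_r),\nabla\chi_2\rangle\,dr.$$

The two functions in (2.6) have gradients $\psi_t'''(F_t)u_t$ and $2H_tu_t$. Integration over $t$ proves (2.5). □

**LEMMA 3.** *If $F$ is smooth and convex, and $U=\int_0^1u_t\,dt$, then*

$$E(F-EF)^3=3E\langle U,H_1U\rangle\ge\tfrac14\operatorname{tr}A^3.\tag{2.7}$$

PROOF. We may standardize $F$. Take $\psi(x)=x^3$ in (2.5). For $r\le t$ we have $E\langle u_r,H_tu_t\rangle=E\langle u_r,H_1u_t\rangle$. The last expression is symmetric in $r$ and $t$, and the identity follows.

For the inequality, let $\zeta=\int_0^1(W_t-tW_1)\,dt$. This Gaussian vector is independent of $W_1$, its covariance is $\mathrm{Id}/12$, and $\operatorname{Cov}(\zeta,W_t)=\frac12t(1-t)\,\mathrm{Id}$. By independence,

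$$E\langle A\zeta,H_1A\zeta\rangle=\tfrac1{12}\operatorname{tr}A^3 .$$

Gaussian integration by parts in $\zeta$ gives

$$E\langle A\zeta,H_1u_t\rangle=\tfrac12t(1-t)E\operatorname{tr}(AH_1H_t)=\tfrac12t(1-t)\operatorname{tr}(A\,EH_t^2).$$

Both $A$ and $EH_t^2-A^2=E(H_t-A)^2$ are nonnegative definite, so $\operatorname{tr}(A\,EH_t^2)\ge\operatorname{tr}A^3$. Hence $E\langle A\zeta,H_1U\rangle\ge\frac1{12}\operatorname{tr}A^3$. Since $H_1$ is nonnegative definite,

$$0\le E\langle U-A\zeta,H_1(U-A\zeta)\rangle\le E\langle U,H_1U\rangle-\tfrac1{12}\operatorname{tr}A^3 .\qquad\square$$

In Lemmas 4–6 we consider finite sums

$$F=\sum_j\nu_j\phi_j(Z_j),\qquad Z_j=\langle e_j,G\rangle,\tag{2.8}$$

where $\nu_j>0$, $|e_j|=1$, and the $\phi_j$ are smooth convex functions with

$$E\phi_j''(N)=1,\qquad\|\phi_j'(N)-E\phi_j'(N)\|_4\le M_0.\tag{2.9}$$

Constants in these lemmas depend only on $M_0$. Here $A=\sum\nu_j\,e_j\otimes e_j$. We put $\rho_{ij}=\langle e_i,e_j\rangle$, $b=E\nabla F$ and

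$$V_2=|b|^2+\operatorname{tr}A^2,\qquad V_3=\langle b,Ab\rangle+\operatorname{tr}A^3,\qquad L=V_3/V_2^{3/2}.$$

**LEMMA 4.** *If (2.8) and (2.9) hold, then*

$$V_2/2\le\operatorname{Var}F\le\|F-EF\|_4^2\le CV_2\tag{2.10}$$

*and*

$$\sum_j\nu_j\|\langle e_j,\nabla F-b\rangle\|_4^2\le C\operatorname{tr}A^3.\tag{2.11}$$

PROOF. We first show that if $E\chi_j(N)=E[N\chi_j(N)]=0$ for all $j$, then for real $x_j$,

$$\Big\|\sum_jx_j\chi_j(Z_j)\Big\|_4^2\le C\max_j\|\chi_j(N)\|_4^2\sum_{i,j}|x_ix_j|\rho_{ij}^2.\tag{2.12}$$

The argument follows an idea of Nourdin and Nualart (2020). Let $\mathscr L$ be the Ornstein–Uhlenbeck operator. For polynomials $\Theta$, Meyer's inequalities [Nualart (2006), Theorem 1.5.1] state that

$$c\|\nabla^2\Theta\|_4\le\|\mathscr L\Theta\|_4\le C(\|\nabla^2\Theta\|_4+\|\Theta\|_4).$$

The Poincaré inequality $\|\Theta-E\Theta\|_4\le C\|\nabla\Theta\|_4$ holds also for vector-valued $\Theta$ [Pisier (1986)]. All these constants are independent of the dimension. If $E\Theta=0$ and $E\nabla\Theta=0$, two applications of the Poincaré inequality therefore give $\|\mathscr L\Theta\|_4\le C\|\nabla^2\Theta\|_4$.

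By density we may assume that the $\chi_j$ are polynomials. Let $\omega_j=\mathscr L^{-1}\chi_j$ in one variable, so that $\|\omega_j''(N)\|_4\le C\|\chi_j(N)\|_4$. Take $\Theta=\sum x_j\omega_j(Z_j)$. Then $E\Theta=0$, $E\nabla\Theta=0$, and

$$\mathscr L\Theta=\sum_jx_j\chi_j(Z_j),\qquad|\nabla^2\Theta|^2=\sum_{i,j}x_ix_j\rho_{ij}^2\,\omega_i''(Z_i)\omega_j''(Z_j).$$

The Minkowski and Cauchy–Schwarz inequalities now give (2.12).

The lower bound in (2.10) is Bessel's inequality for the Hermite polynomials of degrees one and two. For the upper bound, write $F-EF=\langle b,G\rangle+\sum\nu_j\chi_j(Z_j)$ with

$$\chi_j(z)=\phi_j(z)-E\phi_j(N)-zE\phi_j'(N).\tag{2.13}$$

By (2.9) and the Poincaré inequality, $\|\chi_j(N)\|_4\le C$. Since $\sum\nu_i\nu_j\rho_{ij}^2=\operatorname{tr}A^2$, the bound follows from (2.12).

Next, the functions $\chi_i'(z)-z$ are orthogonal to $1$ and $z$, by (2.9), and

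$$\langle e_j,\nabla F-b\rangle=\langle Ae_j,G\rangle+\sum_i\nu_i\rho_{ij}\big(\chi_i'(Z_i)-Z_i\big).$$

Hence (2.12) bounds the left side of (2.11) by

$$C\sum_j\nu_j|Ae_j|^2+C\sum_{i,j,l}\nu_i\nu_j\nu_l|\rho_{ij}\rho_{lj}|\rho_{il}^2 .$$

The first sum equals $\operatorname{tr}A^3$. Using $2|\rho_{ij}\rho_{lj}|\le\rho_{ij}^2+\rho_{lj}^2$, we bound the second by

$$\sum_{i,j,l}\nu_i\nu_j\nu_l\rho_{ij}^2\rho_{il}^2=\sum_i\nu_i\langle e_i,Ae_i\rangle^2\le\sum_i\nu_i|Ae_i|^2=\operatorname{tr}A^3.\qquad\square$$

**LEMMA 5.** *If (2.8) and (2.9) hold, then $cL\le d_K(F)\le d_{TV}(F)\le CL$.*

PROOF. We may assume $EF=0$ and $EF^2=1$. By (2.10), $L$ is then of the order of $V_3$, and $\|F\|_4\le C$. Put $\kappa=EF^3$.

We have $H_t=\sum\nu_jh_j(t)\,e_j\otimes e_j$, where, by integration by parts,

$$h_j(t)=E(\phi_j''(Z_j)\mid\mathscr F_t)=\frac1{1-t}E\big((\phi_j'(Z_j)-E\phi_j'(N))\langle e_j,W_1-W_t\rangle\bigm|\mathscr F_t\big).$$

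The conditional Cauchy–Schwarz inequality gives

$$\|h_j(t)\|_4\le M_0(1-t)^{-1/2}.\tag{2.14}$$

By Hölder's inequality, the integrand of (2.5) is bounded in absolute value by

$$\|\psi_t'''(F_t)\|_4\sum_j\nu_j\|h_j(t)\|_4\|\langle e_j,\nabla F\rangle\|_4^2 .$$

Since $\sum\nu_j\langle e_j,b\rangle^2=\langle b,Ab\rangle$, we obtain from (2.11) and (2.14) that

$$|E\psi(F)-E\psi(N)|\le CV_3\sup_t\|\psi_t'''(F_t)\|_4.\tag{2.15}$$

The choice $\psi(x)=x^3$ gives $\kappa\le CV_3$. The upper bound of the lemma now follows from (2.1).

We next prove that $\kappa\ge cV_3$. Consider the seminorm $[u]=(E\langle u,H_1u\rangle)^{1/2}$ on random vectors. By (2.11) and (2.14),

$$[u_t-b]^2=\sum_j\nu_jE\big[h_j(t)\langle e_j,u_t-b\rangle^2\big]\le C(1-t)^{-1/2}\operatorname{tr}A^3 .$$

Therefore, by both parts of (2.7),

$$\langle b,Ab\rangle^{1/2}=[b]\le[U]+\int_0^1[u_t-b]\,dt\le(\kappa/3)^{1/2}+C(\operatorname{tr}A^3)^{1/2}\le C\kappa^{1/2}.$$

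Together with (2.7) this gives $\kappa\ge cV_3$.

Now apply (2.15) to $\psi(x)=\sin\theta x+\theta^3x^3/6$, where $\theta>0$. Here $E\psi(N)=0$ and $|\psi'''(x)|\le\theta^4|x|$, so

$$|E\sin\theta F+\theta^3\kappa/6|\le C\theta^4V_3 .$$

For a small $\theta$ depending only on $M_0$, we get $2d_{TV}(F)\ge|E\sin\theta F|\ge cV_3$. Finally, (2.2) gives

$$cV_3\le CR^2d_K(F)+CV_3/R .$$

A large $R$ depending only on $M_0$ yields $d_K(F)\ge cV_3$. □

**LEMMA 6.** *Assume (2.8), (2.9), $EF=0$ and $EF^2=1$. Let $\Pi$ be an orthogonal projection, let $F^\Pi=E(F\mid\Pi G)$, and let $\lambda$ be the operator norm of $\Pi^\perp A\Pi^\perp$. For each $0<\varepsilon<1$ there is a constant $C_\varepsilon$ such that, for all real $\theta$,*

$$\big|Ee^{i\theta F}-E\exp\big(i\theta(F^\Pi+\|F-F^\Pi\|_2N)\big)\big|\le C|\theta|\varepsilon+C_\varepsilon\theta^2\lambda^{1/2}.$$

PROOF. We use a conditional form of the second order Poincaré argument of Chatterjee (2009). The functions (2.13) are centered and satisfy $\|\chi_j'(N)\|_2\le M_0$. Their Hermite expansions show that they lie in a fixed compact subset of $L_2(d\Phi)$.

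Take a finite $\varepsilon$-net of this set consisting of compactly supported smooth functions. Adding affine functions, we find smooth $\tilde\phi_j$ such that $|\tilde\phi_j''|\le C_\varepsilon$, $\|(\phi_j-\tilde\phi_j)(N)\|_2\le\varepsilon$, and $\phi_j-\tilde\phi_j$ is orthogonal to $1$ and $z$. For $\tilde F=\sum\nu_j\tilde\phi_j(Z_j)$, the Hermite expansion gives

$$\|F-\tilde F\|_2^2\le\varepsilon^2\sum_{i,j}\nu_i\nu_j\rho_{ij}^2\le2\varepsilon^2 .$$

So replacing $F$ by $\tilde F$ changes each characteristic function in the lemma by at most $C|\theta|\varepsilon$.

Let $\tilde F_t$, $\tilde u_t$ and $\tilde H_t$ be the conditional expectations of $\tilde F$, $\Pi^\perp\nabla\tilde F$ and $\nabla^2\tilde F$ given $\Pi G+\Pi^\perp W_t$. Formula (2.6) holds for $\tilde F_t$ and $\tilde u_t$ with the same proof, and $\tilde F_0=\tilde F^\Pi$. The gradient of $|\tilde u_t|^2$ is $2\tilde H_t\tilde u_t$. Since $-C_\varepsilon A\le\tilde H_t\le C_\varepsilon A$ and $|A|^2\le2$,

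$$|\tilde H_t\tilde u_t|^2\le C_\varepsilon\langle\tilde u_t,A\tilde u_t\rangle\le C_\varepsilon\lambda|\tilde u_t|^2 .$$

The Poincaré inequality gives $\operatorname{Var}|\tilde u_t|^2\le C_\varepsilon\lambda E|\tilde u_t|^2$. Integrate (2.6) with $\psi(x)=e^{i\theta x}$, and use $\int_0^1E|\tilde u_t|^2dt\le\operatorname{Var}\tilde F\le C$. □

We turn to the estimator and assume (C1)–(C4). Constants may now depend on $p$ and $M$, and we drop the index $n$. Multiplying $\mu$ by a constant, we arrange that $\sigma=1$. Then $r=\lambda_1\tau$ and $\delta=\gamma\tau$.

Let $d\pi=s^pd\mu$, and write $(\cdot,\cdot)_\pi$ and $|\cdot|_\pi$ for the inner product and norm of $L_2(\pi)$. Let $y_i$ be the copy of $y$ built from $X_i$. Let $g_1,\dots,g_n$ be independent copies of $n^{-1/2}\langle e(\cdot),G\rangle$, independent of the sample. Put

$$S=\sum_iy_i,\qquad Z=\sum_ig_i,\qquad\phi_t(z)=|a(t)+z|^p .$$

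For a family $\chi=(\chi_t)$ of functions on the line, write $J_\chi(x)=\int\chi_t(x(t))\,d\pi(t)$. Then $I_n(p)=J_\phi(S)$, and $I$ has the law of $J_\phi(Z)$.

Let $\eta$ stand for any one of the $y_i$ or $g_i$. By (C2), $\Psi''(a)$ is bounded above and away from zero. Hence $\lambda_1\le C\tau$ and

$$nE(u,\eta)_\pi^2\le C\lambda_1|u|_\pi^2,\qquad u\in L_2(\pi).\tag{2.16}$$

The Gaussian Poincaré inequality and (2.16) give $1=\operatorname{Var}J_\phi(Z)\le Cr$. So (C4) implies $\beta,\delta\to0$, and we may assume $\beta\le1$. As $E\eta^2(t)=1/n$, we have $\beta\ge n^{-1/2}$ and

$$|y|_\pi^2\le\gamma,\qquad\tau=nE|y|_\pi^2\le n\gamma,\qquad nE|\eta(t)|^j\le C_j\beta^{j-2}\quad(j\ge2).\tag{2.17}$$

A *mixed sum* $B$ is a sum of at most $n$ distinct terms among the $y_i$ and $g_i$. By Rosenthal's inequality, every moment of $B(t)$ is bounded uniformly in $B$, $t$ and $n$. For $\eta$ independent of $B$, define

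$$R_\chi(B,\eta)=J_\chi(B+\eta)-J_\chi(B)-(\chi'(B),\eta)_\pi .$$

If $|\chi_t''(z)|\le D_2(1+|z|)^p$ for all $t$ and $z$, then

$$nER_\chi^2(B,\eta)\le CD_2^2\,\delta.\tag{2.18}$$

Indeed, for $\eta=y_i$, Taylor's formula and Minkowski's inequality, applied conditionally on $y_i$, give the bound $CD_2^2\,nE|y|_\pi^4\le CD_2^2\gamma\tau$. For $\eta=g_i$ they give $CD_2^2\tau^2/n\le CD_2^2\gamma\tau$.

Finally, if $B=\sum\eta_i$ is a mixed sum, the Efron–Stein inequality and (2.16) give

$$\operatorname{Var}J_\chi(B)\le C\lambda_1\max_iE|\chi'(B-\eta_i)|_\pi^2+2\sum_iER_\chi^2(B-\eta_i,\eta_i).\tag{2.19}$$

For $0<\varepsilon\le1$, let $\phi_t^\varepsilon$ be the convolution of $\phi_t$ with a fixed smooth probability density on $[-1,1]$, rescaled to $[-\varepsilon,\varepsilon]$. Then

$$|(\phi_t^\varepsilon)^{(j)}(z)|\le C_j\varepsilon^{1-j}(1+|z|)^p,\qquad j\ge1.\tag{2.20}$$

**LEMMA 7.** *Let $\chi=\phi-\phi^\varepsilon$. Then*

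$$\operatorname{Var}J_\chi(S)+\operatorname{Var}J_\chi(Z)\le C\{r(\varepsilon+\beta)+\delta\varepsilon^{-2}\}.$$

PROOF. When $p=1$, take $\phi_t'(z)=\operatorname{sgn}(a(t)+z)$. Since $\phi_t'$ is nondecreasing,

$$|\chi_t'(z)|\le\phi_t'(z+\varepsilon)-\phi_t'(z-\varepsilon)\le C\min\{1,\varepsilon/|a(t)+z|\}+C\varepsilon(1+|z|)^p .$$

Thus $E\chi_t'(N)^2\le C\varepsilon$, and the Gaussian Poincaré inequality gives $\operatorname{Var}J_\chi(Z)\le Cr\varepsilon$.

Let $B=S-y_1$. The square of the minimum above has total variation $2$. The Berry–Esseen theorem therefore gives $E\chi_t'(B(t))^2\le C(\varepsilon+\beta)$. In view of (2.18)–(2.20), it remains to prove that

$$nER_\phi^2(B,y_1)\le C\delta .$$

For $p\ge2$ this is a case of (2.18). For $p<2$, convexity and the bound $|\phi_t'(z+x)-\phi_t'(z)|\le C|x|^{p-1}$ give

$$0\le R_\phi(B,y_1)\le(\phi'(S)-\phi'(B),y_1)_\pi\le C\gamma .$$

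We now use exchangeability, as in the concentration argument of Chen and Shao (2001):

$$nER_\phi(B,y_1)\le nE(\phi'(S),y_1)_\pi=E(\phi'(S),S)_\pi\le C\tau .$$

The last two displays give $nER_\phi^2(B,y_1)\le C\gamma\tau=C\delta$. □

**LEMMA 8.** *Let $J=J_{\phi^\varepsilon}$. For each real $\theta$,*

$$\big|Ee^{i\theta(J(S)-EJ(S))}-Ee^{i\theta(J(Z)-EJ(Z))}\big|\le C_\theta\Big\{r\delta^{1/2}+\frac{(r\delta)^{1/2}}\varepsilon+\frac\delta{\varepsilon^2}+\frac{\beta r^{1/2}}{\varepsilon^3}+\frac{\beta\delta^{1/2}}{\varepsilon^4}\Big\}.$$

PROOF. We use Lindeberg's method, but recenter after every replacement. Fix $k$, and let $B=\sum_{i<k}y_i+\sum_{i>k}g_i$. For $\eta\in\{y_k,g_k\}$,

$$J(B+\eta)-EJ(B+\eta)=J(B)-EJ(B)+\ell_\eta+\bar R_\eta,$$

where $\ell_\eta=(u,\eta)_\pi$, $u=(\phi^\varepsilon)'(B)$, and $\bar R_\eta$ is $R_{\phi^\varepsilon}(B,\eta)$ minus its mean. For real $\ell$ and $x$,

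$$\big|e^{i\theta(\ell+x)}-1-i\theta\ell+\tfrac12\theta^2\ell^2-i\theta x\big|\le C_\theta(|\ell|^3+|\ell x|+x^2).\tag{2.21}$$

Given $B$, the first two moments of $\ell_\eta$ are the same for both choices of $\eta$.

We have $E|u|_\pi^3\le C\tau^{3/2}$ and $|\ell_{y_k}|\le\gamma^{1/2}|u|_\pi$. Hence (2.16)–(2.18) and (2.20) yield

$$nE\ell_\eta^2\le Cr,\qquad nE\bar R_\eta^2\le C\delta\varepsilon^{-2},$$

$$nE|\ell_{y_k}|^3\le C\lambda_1\gamma^{1/2}\tau^{3/2}=Cr\delta^{1/2},\qquad nE|\ell_{g_k}|^3\le Cn^{-1/2}r^{3/2}\le Cr\delta^{1/2}.$$

The last step uses $\lambda_1\le C\tau\le Cn\gamma$. Summed over $k$, the remainders in (2.21) give the first three terms of the asserted bound.

The term $i\theta x$ in (2.21) contributes to the $k$th replacement at most

$$|\theta|\,\big\|E(\bar R_{y_k}-\bar R_{g_k}\mid B)\big\|_2=\frac{|\theta|}n(\operatorname{Var}J_\chi(B))^{1/2},$$

where now

$$\chi_t(z)=nE\big[\phi_t^\varepsilon(z+y_k(t))-\phi_t^\varepsilon(z+g_k(t))\big].$$

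The variables $y_k(t)$ and $g_k(t)$ have the same first two moments. Taylor's formula, (2.17) and (2.20) therefore give $|\chi_t^{(j)}(z)|\le C\beta\varepsilon^{-2-j}(1+|z|)^p$ for $j=1,2$. By (2.18) and (2.19),

$$\operatorname{Var}J_\chi(B)\le C\beta^2(r\varepsilon^{-6}+\delta\varepsilon^{-8}).$$

Summation over $k$ gives the last two terms. □

PROOF OF THEOREMS 1 AND 2. We first check (2.9). Let $\phi(x)=|x|^p$. We claim that

$$\|\phi'(x+N)-E\phi'(x+N)\|_4\le C\,\Psi''(x)\tag{2.22}$$

for all $x$ if $p>1$, and for $|x|\le M$ if $p=1$. On bounded sets this holds because $\Psi''$ is continuous and positive. If $p>1$ and $|x|\ge2$, then $\Psi''(x)=p(p-1)E|x+N|^{p-2}\ge c|x|^{p-2}$. Treating $|z|\le|x|/2$ and $|z|>|x|/2$ separately, we also get

$$|\phi'(x+z)-\phi'(x)|\le C|x|^{p-2}(|z|+|z|^{p-1}).$$

This proves (2.22).

Next we approximate $I$ by finite sums. Choose simple functions $a_l\to a$ with $|a_l|\le|a|$. Choose simple functions $e^{(l)}\to e$ whose values are unit vectors with finitely many nonzero coordinates. Let $1/2\le\vartheta_l<1$ with $\vartheta_l\to1$, and put

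$$F^{(l)}=\int_TE\Big(\big|a_l(t)+\vartheta_l\langle e^{(l)}(t),G\rangle+(1-\vartheta_l^2)^{1/2}N\big|^p\Bigm|G\Big)s^p(t)\,d\mu(t).$$

The function $z\mapsto E|x+\vartheta_lz+(1-\vartheta_l^2)^{1/2}N|^p$ is smooth and convex. Its second derivative has Gaussian mean $\vartheta_l^2\Psi''(x)$. By Jensen's inequality, its centered first derivative has $L_4$-norm at most the left side of (2.22). Hence $F^{(l)}$ has the form (2.8), and (2.9) holds with an $M_0$ that depends only on $p$, and on $M$ if $p=1$.

By (C1), Minkowski's inequality and dominated convergence, $F^{(l)}\to I$ in $L_2(P)$. Bessel's inequality shows that the vectors $b$ and the operators $A$ belonging to $F^{(l)}$ converge, in the $\ell_2$ and Hilbert–Schmidt norms, to

$$E[IG]=(b_i)\qquad\text{and}\qquad E[I\,(G\otimes G-\mathrm{Id})]=\int_Te\otimes e\,s^2w\,d\mu .$$

The last operator is $\Lambda^*\Lambda$, where $\Lambda:\ell_2\to L_2(w\,d\mu)$ is given by $\Lambda x=s\langle e,x\rangle$. The covariance operator of $Y-m$ in $L_2(w\,d\mu)$ is $\Lambda\Lambda^*$. So $\Lambda^*\Lambda$ has the eigenvalues $\lambda_i$, and the quantities $V_2,V_3$ of $F^{(l)}$ converge to those of Section 1.

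Under weak convergence, the Kolmogorov distance to $N$ is continuous and the total variation distance is lower semicontinuous. Lemmas 4 and 5 therefore give (1.3) and the variance bounds. By Fatou's lemma they also give

$$\|I-EI\|_4\le C\sigma.\tag{2.23}$$

The criterion in Theorem 1 follows from $\lambda_1^3\le V_3\le\lambda_1V_2$.

For Theorem 2, apply Lemma 6 to the standardized $F^{(l)}$, with $\Pi$ the projection onto the first $k$ coordinates. As $l\to\infty$, the number $\lambda$ in that lemma tends to $\lambda_{k+1}/\sigma\le(2/k)^{1/2}$. The two characteristic functions in Theorem 2 thus differ by at most $C|\theta|\varepsilon+C_\varepsilon\theta^2k^{-1/4}$, for every $0<\varepsilon<1$. Both laws have mean zero and variance one. By tightness, their Lévy distance tends to zero as $k\to\infty$, uniformly in $Y$. □

PROOF OF THEOREM 3. In Lemmas 7 and 8 take $\varepsilon=\varepsilon_0/r$, with $\varepsilon_0>0$ small and fixed. Since $r\ge c$, condition (C4) makes every error term tend to zero, except for $r\varepsilon=\varepsilon_0$. So the upper limit of the difference between the characteristic functions of $J_\phi(S)-EJ_\phi(S)$ and $J_\phi(Z)-EJ_\phi(Z)$ is at most $C|\theta|\varepsilon_0^{1/2}$ in absolute value. Let $\varepsilon_0\to0$. The second sequence is tight, so the Lévy distance tends to zero. The criterion now follows from Theorem 1.

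Suppose that some centering and scaling make $I_n(p)$ converge in law to $N$. By (2.23), every subsequential limit of $(I-EI)/\sigma_n$ has mean zero and variance one. It is also a limit of $(I_n(p)-EI_n(p))/\sigma_n$, so it is standard normal by the convergence of types theorem. Hence $(I-EI)/\sigma_n\to_{\mathscr D}N$, and Theorem 1 gives $\lambda_1(n)/\sigma_n\to0$. □

PROOF OF THEOREM 4. The first inequality is (2.1). A finite convex function is an increasing limit of maxima of finitely many affine functions. Convolving these with narrow Gaussian densities, we approximate $F$ in $L_3(P)$ by smooth convex functions. The second inequality then follows from Lemma 3. □

PROOF OF COROLLARY. Under (C2), $\sum\lambda_i$ is of the order of $\tau$. Also, $\sigma^2\ge\frac12\sum\lambda_i^2$.

(i) We have $\int K_n^2(t,x)\,d\mu(x)=K_n(t,t)$, and $Ef_n$ is bounded. So $s^2(t)$ is of the order of $D/n$, uniformly in $t$, and (C1) and (C2) hold for large $n$. The covariance operator of $K_n(\cdot,X)$ in $L_2(\mu)$ has norm at most $\sup f$ and rank at most $D$. Therefore $\lambda_1\le C\tau/D$ and $\sigma^2\ge c\tau^2/D$. It follows that $r\le C$ and $\lambda_1/\sigma\le CD^{-1/2}$.

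Since $|K_n|\le CD$, we can take $\beta=C(D/n)^{1/2}$. We can also choose $\gamma$ so that

$$\delta\le CD\gamma/\tau\le CD(nD)^{-q/2}\sup_x\int_T|K_n(t,x)|^q\,d\mu(t).$$

The right side is $O(D/n)$ if $p\ge2$, and tends to zero by (1.5) if $p<2$. Theorem 3 applies.

(ii) Here $s^2(t)$ is of the order of $(nh^d)^{-1}$, uniformly on $T$. Plancherel's theorem gives $\lambda_1\le C\tau h^d$. Translation is continuous in $L_2$, so the correlation of $f_n(t)$ and $f_n(t')$ is at least $1/2$ when $|t-t'|\le ch$. Hence $\sum\lambda_i^2\ge c\tau^2h^d$. It follows that $r\le C$ and $\lambda_1/\sigma\le Ch^{d/2}$. We can take $\beta=C(nh^d)^{-1/2}$ and $\gamma=C\tau h^d(nh^d)^{-q/2}$. Then $\delta\le C(nh^d)^{-q/2}$, and Theorem 3 applies.

(iii) Now $m=0$, $s$ is constant, and the eigenvalues are proportional to $|j|^{-2\alpha}$, $0<|j|\le J$. Let $D=O(J^d)$ be their number. Then $\tau^2/\sigma^2\le CD$, so $r\le CD$. By the Cauchy–Schwarz inequality we can take $\beta=(D/n)^{1/2}$, and then $\gamma=\beta\tau$. Thus $r^4(\beta+\delta)\le CD^{11/2}n^{-1/2}\to0$. Finally, $\sigma^2/\lambda_1^2$ is of the order of $\sum_{0<|j|\le J}|j|^{-4\alpha}$, which tends to infinity exactly when $\alpha\le d/4$. □
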